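# Predicting the Play of Three Budget Strategies in Mean-Payoff Bidding Games Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bidding game, an auction decides in every turn which agent moves a token on a graph. An agent with a mean-payoff objective can protect itself with either of two simple $\varepsilon$-optimal strategies, the *block* strategy and the *budget* strategy. Almagor, Avni, and Ewaied showed that, in certain games, two such agents generate an ultimately periodic path whose payoffs can be computed. We ask whether the outcome remains predictable with $k\ge3$ agents, when the winning bid is split equally among the losers. It does not.

For every $k\ge 3$ and all rational parameters of the budget strategies, we construct one fixed game, played on a tree whose leaves return to the root, in which ultimate periodicity is undecidable from the initial budgets. The weights lie in $[0,1]$ and each agent's worst-case value is $1/k$. It is undecidable whether all payoffs are at most $1/k+\delta$ or all are at least $1-\delta$, where $\delta>0$ can be made arbitrarily small. For block strategies, we give a ten-vertex game in which three agents can generate an aperiodic path with divergent averages. We also prove the same undecidable gap on strongly-connected graphs, for block strategies that update in every turn.

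---

An agent that bids on behalf of a user often knows nothing about its competitors, so it is designed to withstand the worst of them. When several such agents meet, each receives its guarantee and possibly much more. Almagor, Avni, and Ewaied [1] proposed computing what they actually receive, and did so for pairs of agents in mean-payoff bidding games.

The agents in question are very simple. One that follows the budget strategy has no memory: at each vertex it bids a fixed fraction of its money for a fixed successor. *We ask how much computation a few such agents can carry out merely by paying each other.* The following example shows that a third agent changes the picture.

**Example 1.** A root $v_0$ has children $u_1,u_2,u_3$. Each $u_i$ has two leaves $\ell_i^+,\ell_i^-$, which lead back to $v_0$. With indices modulo 3, the weights are as follows.

| | $v_0$ | $u_i$ | $\ell_i^+$ | $\ell_i^-$ |
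|---|---|---|---|---|
| Player $i$ | 1/3 | 4/9 | 1/3 | 1/3 |
| Player $i-1$ | 1/3 | 5/18 | 1 | 0 |
| Player $i+1$ | 1/3 | 5/18 | 1/3 | 1/3 |

Under block strategies, the bidding at the root is won, roughly, by the player who has earned least. While Player $i$ catches up with Player $i+1$, Player $i-1$ pulls ahead three times as fast. So the players can take turns at the root in phases whose lengths roughly triple. Player 1's average reward then approaches both $10/27$ and $13/27$ infinitely often (Thm. 3).

**Motivation.** The applications of this model, such as repeated allocation with scrip money [1] and auction-based scheduling [7], naturally involve more than two agents. An operator who knows every agent's code and budget would like to bound the payoffs more tightly than the individual guarantees do. We show that, in general, essentially no tighter bounds can be computed.

**Our results.** We use the *Richman-equal* mechanism [8, 9], in which the losers share the winning bid equally. For two players it is the mechanism of [1]. Both strategies extend to $k$ players and remain $\varepsilon$-optimal (App. A).

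Our main result concerns budget strategies in *recurrent games*, the class studied in [1]. Fix $k\ge3$, rational strategy parameters, and $\delta>0$. There is a single recurrent game, with weights in $[0,1]$ and all values equal to $1/k$, in which no algorithm that is given the initial budgets can separate the following two cases (Thm. 9 and Cor. 10):

- The path is ultimately periodic and every payoff is at least $1-\delta$.
- The path is not ultimately periodic and every payoff is at most $1/k+\delta$.

The same holds for equal initial budgets when the game is the input.

For block strategies with common parameters, Ex. 1 shows that the periodicity theorem of [1] fails for three players. We also obtain the undecidable payoff gap in strongly-connected games, for block strategies that update their normalization in every turn (Thm. 4).

Block strategies keep unbounded energies, which readily serve as counters. Budget strategies are harder to program, for two reasons. First, the only available operation is a payment, yet the simulation needs exact arithmetic. Second, payments mix the budgets and shrink the differences between them, so information stored in low-order digits cannot be read by magnifying it.

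**Related work.** The block and budget strategies come from [4] and [6]. In [1], ultimate periodicity is proved for two block strategies in recurrent games and for two budget strategies on trees of height one. A semi-algorithm is given there for two budget strategies in recurrent games. Multi-player bidding games are studied in [8] with discrete bids, and in [9] with continuous bids and a bounded horizon. These works concern determinacy and equilibria. We know of no earlier undecidability result for the play generated by optimal bidding strategies.

Planar piecewise-affine maps can simulate Turing machines by using expanding branches [12]. Kruglikov and Rypdal [13] showed that piecewise-affine contractions can have positive entropy. Chazelle [10] showed that influence systems, whose update rules the designer chooses, can be chaotic and Turing complete. Complex and chaotic dynamics also occur in autobidding [3, 15].

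Our simulation borrows three ideas. Comparing two shrinking quantities appears in [10, 13], multiplying with clocks of different rates appears in hybrid systems [2], and encoding counters as prime powers is due to Minsky [14]. We combine them in a planar map whose branches are arbitrarily close to one contracting homothety, and prove that biddings realize this map exactly.

## 1 Preliminaries

A *$k$-player mean-payoff bidding game* is $\mathcal G=\langle V,E,w_1,\dots,w_k\rangle$, where $\langle V,E\rangle$ is strongly connected and $w_i:V\to\mathbb Q$. A token starts at a vertex $v_0$, and the players start with positive budgets $B_1,\dots,B_k$ that sum to $1$.

In each turn, every player names a successor of the current vertex and a bid within his budget. The highest bidder wins, with ties going to the least index. He moves the token and pays each other player the fraction
$$r=\frac1{k-1}$$
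of his bid. Strategies and initial budgets thus *generate* a path $v_0,v_1,\dots$, in which Player $i$'s *payoff* is $\mathrm{MP}_i=\liminf_n\frac1n\sum_{j<n}w_i(v_j)$.

Following [1], a graph is *recurrent* if it is a tree with root $v_0$ together with an edge from each leaf to $v_0$. A root-to-leaf path is a *vine*, and a visit to the root is a *milestone*.

**Values and strengths.** Player $i$ prepares by finding a number $\mathrm{val}_i$ and a *potential* $\mathrm{Pot}_i:V\to\mathbb Q$ with
$$\mathrm{Pot}_i(v)=w_i(v)-\mathrm{val}_i+\tfrac1k\mathrm{Pot}_i(v^+)+\tfrac{k-1}k\mathrm{Pot}_i(v^-).\tag{1}$$
Here $v^+$ and $v^-$ are successors of $v$ of maximal and minimal potential. These are the equations of the random-turn game in which he moves with probability $1/k$ [4, 5]. In all our games they have an explicit solution. The *strength* of $v$ is $\mathrm{St}_i(v)=\mathrm{Pot}_i(v^+)-\mathrm{Pot}_i(v^-)$, and we write $\mathrm{St}_i^{\max}=\max_v\mathrm{St}_i(v)$.

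The next lemma adapts the two-player arguments of [4, 6]. It is proved in App. A.

**Lemma 1.** *For every $\varepsilon>0$ and all initial budgets, Player $i$ can guarantee $\mathrm{MP}_i\ge\mathrm{val}_i-\varepsilon$, and the other players together can guarantee $\mathrm{MP}_i\le\mathrm{val}_i+\varepsilon$.*

**Games with prescribed strengths.** A *design* assigns to every player $i$ and vertex $v$ a rational *stake* $s_i(v)\in[0,1]$ and a *favorite* successor $f_i(v)$. A vertex with one successor is *idle*, and all its stakes must be $0$. For every edge $(v,u)$, put
$$w_i(u)=\tfrac1k+s_i(v)\left(\mathbf 1[u=f_i(v)]-\tfrac1k\right)\in[0,1].\tag{2}$$
We require that all predecessors $v$ of $u$ give the same number. This is automatic in a recurrent graph, where only the root has several predecessors and all of them are idle.

**Lemma 2.** *Consider a design on a strongly-connected graph that is recurrent or has out-degree at most two. Then $\mathrm{val}_i=1/k$ and $\mathrm{St}_i=s_i$. Moreover, $v^+=f_i(v)$ whenever $s_i(v)>0$.*

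*Proof.* The largest and smallest weights of a successor of $v$ are $\frac1k+\frac{k-1}ks_i(v)$ and $\frac1k-\frac1ks_i(v)$. Their combination in (1) equals $1/k$. So $\mathrm{Pot}_i=w_i$ and $\mathrm{val}_i=1/k$ solve (1).

It remains to check uniqueness. The value is unique by Lem. 1. In a recurrent graph, (1) determines the potential from its value at the root, by backward induction. With out-degree at most two, the right side of (1) is strictly increasing in the potential of each successor. Hence, if the difference of two solutions is maximal at $v$, it is maximal at all successors of $v$. In both cases the potential is unique up to an additive constant. ∎

A *forced vertex* for Player $i$ has two successors, and only Player $i$ has a positive stake in it. The successor that he does not favor is a fresh idle vertex leading to $v_0$. Under both strategies below, he is the only positive bidder there, so he wins. A *chain* is a sequence of vertices, each followed by its favored or only successor.

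**Counter machines.** A two-counter machine has finitely many states. Each state halts, or increments a counter, or tests a counter for zero and decrements it if it is positive. There is a fixed machine for which it is undecidable, given $n$, whether it halts from the counter values $(n,0)$ [14].

## 2 Analyzing the Play Generated by Three or More Block Strategies

### 2.1 The block strategy

The strategy has parameters $\varepsilon>0$, $z>1$, $N\in\mathbb N$, and an initial energy $e_i^0$. At turn $n$, Player $i$'s *virtual energy* is
$$e_i=e_i^0+\sum_{j<n}\big(w_i(v_j)-\mathrm{val}_i+\varepsilon\big).$$
At $v$ he bids $\mathrm{St}_i(v)\,z^{-\lfloor e_i/N\rfloor}$ for the successor $v^+$. In the *milestone variant*, used in [1] for recurrent games, he reads $e_i$ only at the root. In the *every-turn variant*, which makes sense on any graph, he reads it in each turn.

We call the parameters *admissible* if they satisfy the conditions in App. A, which ask that $z$ be close to $1$ and that $N$ and $e_i^0$ be large. The strategy is then legal and guarantees $\mathrm{val}_i-\varepsilon$.

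The original constructions [4, 6] take their strengths from slightly perturbed games. We use (1) throughout, as in the appendix of [1], and prove the guarantees for this choice.

### 2.2 The generated path need not be ultimately periodic

The game of Ex. 1 comes from a design. Every player has stake $1/6$ at the root, where Player $i$ favors $u_i$. The vertex $u_i$ is forced for Player $i-1$, with stake $1$.

**Theorem 3.** *In the game of Ex. 1, let the players follow admissible milestone block strategies with common $\varepsilon,z,N$. Suppose that $e_2^0\ge e_1^0+5N$ and $e_3^0\ge e_1^0$. Then the generated path is not ultimately periodic, and both $10/27$ and $13/27$ are limit points of Player 1's average weight.*

*Proof.* If Player $i$ wins at the root, the vine is $v_0u_i\ell_i^+$. Its total weights for Players $i$, $i-1$, $i+1$ are $20/18$, $29/18$, $17/18$.

Put $D=6N$. For a given $i$, let $x=6(e_{i+1}-e_i)$ and $y=6(e_{i-1}-e_i)$. A win of Player $i$ adds $(-1,3)$ to $(x,y)$, and a win of Player $i-1$ adds $(4,1)$. The strengths at the root are equal, so Player $i+1$ cannot win when $x\ge D$, and Player $i-1$ cannot win when $y\ge D$.

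An *$i$-phase* starts at a milestone with $x=L\ge5D$ and $y>-D$. It ends at the first milestone with $x<D$. By assumption, the play starts with a 1-phase.

During an $i$-phase, $y$ grows by at least $1$ per vine. Hence Player $i$ wins every vine after the first $2D$. The phase therefore ends with $x\in[D-1,D)$, after $L+O(D)$ vines, of which Player $i$ wins more than $L-D$.

At that point, the coordinates for index $i+1$ are
$$x'=y-x>3L-5D\ge2L,\qquad y'=-x\in(-D,0].$$
So an $(i+1)$-phase starts. Every player thus has arbitrarily long winning streaks, and the path is not ultimately periodic.

From the second phase on, we have $|y|\le D$ at the start, so $x'=3L+O(D)$. The ratio of consecutive phase lengths tends to $3$. At the ends of $i$-phases, the shares of all vines so far that were won by Players $i$, $i-1$, $i-2$ therefore tend to $\frac9{13},\frac3{13},\frac1{13}$. Each vine has three vertices. So, along the ends of 1-phases and of 2-phases, Player 1's average tends respectively to
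$$\frac{9\cdot20+3\cdot17+29}{13\cdot54}=\frac{10}{27}\qquad\text{and}\qquad\frac{9\cdot29+3\cdot20+17}{13\cdot54}=\frac{13}{27}.\qquad∎$$

### 2.3 Payoffs cannot be approximated in strongly-connected games

**Theorem 4.** *Fix $k\ge3$, a rational $\delta>0$, and common parameters $\varepsilon\le1$, $N\ge2$, $1<z^3\le1+\varepsilon$, with a sufficiently large common initial energy. From a two-counter machine $M$ one can compute a strongly-connected game, with weights in $[0,1]$ and values $1/k$, that has the following property under equal budgets and every-turn block strategies. If $M$ halts from $(0,0)$, all payoffs equal $1$. Otherwise, all payoffs are at most $1/k+\delta$.*

*Proof.* We give a design of out-degree at most two. Its strengths and potentials lie in $[0,1]$, so the parameters are admissible regardless of $M$.

By (2), a forced vertex for Player $i$ with stake $s$ gives him $s(k-1)/k$ more weight than it gives the others. So a nonempty chain of forced vertices for Players 1, 2, 3, followed by idle vertices, can add any prescribed rational vector to $(e_1-e_3,\,e_2-e_3)$.

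For each state $q$ we create a vertex $a_q$, all of whose predecessors are idle. The initial state's vertex is $v_0$. We maintain that, on arrival at $a_q$,
$$e_j-e_3=Nn_j\qquad(j=1,2),$$
where $n_1,n_2$ are the counters.

- For an increment, $a_q$ is idle. It is followed by a chain that updates the differences and leads to the next state's vertex.
- For a test of $n_j$, Players $j$ and $3$ have stake $1$ at $a_q$ and favor different fresh successors. All other stakes are $0$. If $n_j=0$, the bids tie and Player $j$ wins. Otherwise $\lfloor e_j/N\rfloor>\lfloor e_3/N\rfloor$, and Player 3 wins. Each successor starts a chain that cancels the test's effect on the differences, performs the decrement if needed, and leads to the next state's vertex.
- For a halting state, $a_q$ and a fresh vertex $h$ have the same two successors: $h$ itself, and an idle vertex leading to $v_0$. At both vertices, everyone has stake $1$ and favors $h$. Thus $w_i(h)=1$.

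Delete the vertices that are unreachable in the graph. Every remaining vertex can reach $v_0$, so the graph is strongly connected and Lem. 2 applies.

Finally, add enough idle vertices to each chain that every simulated instruction has average weight at most $1/k+\delta$ for every player. If $M$ halts, the play stays at $h$. Otherwise it simulates instructions forever. ∎

## 3 The Generated Path for Budget Strategies

**The budget strategy.** Player $i$ has a parameter $\alpha_i\in(0,\frac12]$. At $v$ he bids
$$\alpha_i\,\frac{\mathrm{St}_i(v)}{\mathrm{St}_i^{\max}}\,B_i$$
for the successor $v^+$. This guarantees $\mathrm{val}_i-\alpha_i\mathrm{St}_i^{\max}$ (App. A), and it keeps his budget positive.

Throughout this section, $k\ge3$, the $\alpha_i$ are rational, and $\alpha=\min_i\alpha_i$. Our designs will have $\mathrm{St}^{\max}_i=1$. We can therefore make Player $i$ bid any rational fraction $\xi\le\alpha$ of his budget at a vertex, by giving him the stake $\xi/\alpha_i$.

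**Proof overview.** We pool Players $3,\dots,k$, so that the budgets become a point in a triangle. Chains of forced vertices act on this point by affine maps (Lem. 5). The key step shows that these maps include *every* rational affine map near a certain contracting homothety (Lem. 6). This freedom lets us cancel the side effects of contested biddings. A recurrent game can therefore apply different maps of our choice, depending on the ratio $B_1/B_2$ (Lem. 7).

We then compute with two numbers that shrink at slightly different rates (Lem. 8). The counters are encoded in the *time* it takes for one number to fall below the other.

### 3.1 Forced payments

The *reduced budget* is $b=(B_1,\,B_2,\,B_3+\dots+B_k)$. It lies in the plane $\mathbb A=\{b\in\mathbb R^3:b_1+b_2+b_3=1\}$. Put
$$u_1=(-1,\,r,\,1-r),\qquad u_2=(r,\,-1,\,1-r),\qquad u_3=(\tfrac12,\,\tfrac12,\,-1),$$
and define affine maps of $\mathbb A$ by
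$$P_i(t):\ b\mapsto b+(1-t)\,b_i\,u_i.$$
The map $P_i(t)$ multiplies $b_i$ by $t$, has determinant $t$, and fixes the line $b_i=0$ pointwise. Also, $P_i(t)P_i(t')=P_i(tt')$. Products denote composition, with the rightmost factor applied first.

Let $\mathcal S$ be the monoid generated by the maps $P_i(t)$ with rational $t\in(0,1]$.

**Lemma 5.** *For every $F\in\mathcal S$ there is a chain of forced vertices that, from any positive budgets, changes the reduced budget from $b$ to $F(b)$.*

*Proof.* Every rational $t\in(0,1)$ is a product of rationals in $(0,1)$ that are arbitrarily close to $1$. So it suffices to treat $P_i(t)$ with $t$ close to $1$. For $i\in\{1,2\}$, use one forced vertex with fraction $1-t$.

For $i=3$, let $a=(1-t)/(2r)\le\alpha$ and $D_l=1+(k-l)ra$. Let Players $l=3,\dots,k$ pay in this order, with fractions $a/D_l$. Write $T_l$ for the total paid by Players $3,\dots,l$, with $T_2=0$. Then
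$$T_l=T_{l-1}+\frac a{D_l}(B_l+rT_{l-1}),\qquad\text{so}\qquad D_lT_l=D_{l-1}T_{l-1}+aB_l.$$
Since $D_k=1$, we get $T_k=ab_3$. Players 1 and 2 each receive $rab_3=(1-t)b_3/2$, as required. ∎

### 3.2 Forced payments realize every rational map near a homothety

A rational affine map $F$ of $\mathbb A$ is *flexible* if all rational affine maps in some neighborhood of $F$ belong to $\mathcal S$. The elements of $\mathcal S$ are rational and invertible. Hence the product of a flexible map and an element of $\mathcal S$, in either order, is flexible.

We write $DF$ for the linear part of $F$. It acts on the two-dimensional space of vectors with coordinate sum $0$.

**Lemma 6.** *There is a flexible map $Z(b)=c+\mu(b-c)$, where $0<\mu<1$ and $c$ is a rational point with positive coordinates and $c_1\ge c_2$.*

*Proof.* We use the following observation twice.

$(\ast)$ *If $W,G\in\mathcal S$ and the traces of $DG$ and $D(WG)$ have opposite signs, then $D(W'G)$ has trace $0$ for some $W'\in\mathcal S$.*

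Indeed, write $W$ as a product of generators, and raise their parameters to $1$ one at a time. The trace is a rational affine function of each parameter. So it vanishes along the way, at a rational value.

*Step 1: a map that preserves all directions.* The linear part of $P_3(0)P_2(0)P_1(0)$ has its image in the span of $(1,-1,0)$. It acts on this vector by
$$(1,-1,0)\mapsto(1-r)(0,-1,1)\mapsto r(1-r)(-1,0,1)\mapsto-\tfrac{r(1-r)}2(1,-1,0).$$
So its trace is negative, and the same holds for $P_3(t)P_2(t)P_1(t)$ with small $t>0$. By $(\ast)$ with $G=\mathrm{id}$, some $Q\in\mathcal S$ has $\operatorname{tr}DQ=0$. By Cayley–Hamilton, the linear part of $H=Q^2$ is a negative scalar.

Since $DP_1(t)$ has trace $1+t$, the product $Q$ contains a nontrivial factor $P_2$ or $P_3$. Thus $H$ sends $(0,\frac12,\frac12)$ to a point with $b_1>0$. In particular, $H$ does not preserve the line $b_1=0$.

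*Step 2: arbitrary small displacements along $u_1$.* Let $h=P_1(\frac r{3+r})P_3(\frac12)$. A direct computation gives
$$Dh\,u_1=-\tfrac14u_2,\qquad\big(Dh\,(0,1,-1)\big)_2=\tfrac34-\tfrac{3r}{4(3+r)}\neq0.\tag{3}$$
For rational $\tau\in(0,2]^3$, define
$$g_\tau=P_2(\tfrac{\tau_3}2)\,h\,P_1(\tfrac{\tau_2}2)\,H\,P_1(\tfrac{\tau_1}2)\in\mathcal S,\qquad g=g_{(1,1,1)}.$$
With $G_2=HP_1(\frac12)$ and $G_3=hP_1(\frac12)G_2$, we have
$$g^{-1}g_\tau=\big(G_3^{-1}P_2(\tau_3)G_3\big)\big(G_2^{-1}P_1(\tau_2)G_2\big)P_1(\tau_1).$$
The vector $DG_2u_1$ is parallel to $u_1$, and $DG_3u_1$ is parallel to $u_2$. Hence the factor containing $\tau_j$ has the form
$$b\mapsto b+(\tau_j-1)\varphi_j(b)\,u_1.$$
Here $\varphi_1,\varphi_2,\varphi_3$ are nonzero rational multiples of the affine functions $b_1$, $(G_2b)_1$, $(G_3b)_2$. Comparing determinants gives $D\varphi_j(u_1)=1$.

By Step 1, the zero lines of $\varphi_1$ and $\varphi_2$ are parallel and distinct. Their direction $(0,1,-1)$ is preserved by $H$ and $P_1(\frac12)$. So by (3), the zero line of $\varphi_3$ is not parallel to them. Therefore $\varphi_1,\varphi_2,\varphi_3$ form a basis of the affine functions on $\mathbb A$.

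Write $A_{\psi,u}(b)=b+\psi(b)u$. Composing the three factors gives $g_\tau=gA_{\psi,u_1}$, where
$$\psi=\tau_3\tau_2(\tau_1-1)\varphi_1+\tau_3(\tau_2-1)\varphi_2+(\tau_3-1)\varphi_3.$$
Given three small rational coefficients, we can solve successively for rational $\tau_3,\tau_2,\tau_1$ near $1$. Thus $gA_{\psi,u_1}\in\mathcal S$ for every sufficiently small rational affine function $\psi$.

*Step 3: the map $g^2$ is flexible.* Let $u'=(Dg)^{-1}u_1$. The vector $Dg\,u_1$ is parallel to $u_2$, hence not to $u_1$. So $u_1$ and $u'$ are independent. For small rational $\psi$ and $\chi$, Step 2 gives
$$g^2A_{\chi,u'}A_{\psi,u_1}=\big(gA_{\chi\circ g^{-1},u_1}\big)\big(gA_{\psi,u_1}\big)\in\mathcal S.$$

Every rational affine map $F$ near the identity equals $A_{\chi,u'}A_{\psi,u_1}$ for some small rational $\psi,\chi$. To see this, take rational coordinates $(x,y)$ with axes along $u_1$ and $u'$. Let $A_{\psi,u_1}$ replace $x$ by the first coordinate of $F(x,y)$. Then $FA_{\psi,u_1}^{-1}$ changes only $y$. So $g^2$ is flexible.

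*Step 4: a flexible homothety.* Either $D(g^2)$ has trace $0$, or its trace and that of $D(Hg^2)$ have opposite signs. Using $(\ast)$ in the second case, we obtain a flexible map $g'=W'g^2$ with $\operatorname{tr}Dg'=0$. Then $Z=(g')^4$ is flexible, and its linear part is the scalar $\mu=(\det Dg')^2\in(0,1)$.

The contraction $Z$ preserves the triangle $\{b\ge0\}$, so its rational fixed point $c$ lies in that triangle. On the triangle, the generators keep positive coordinates positive. Moreover, a nontrivial $P_i$ makes all coordinates positive when $b_i>0$. Since $g$ contains nontrivial factors of all three types, $c=Z(c)$ is positive. Finally, $\mathcal S$ is symmetric under exchanging the first two coordinates, so we may assume $c_1\ge c_2$. ∎

### 3.3 Recurrent games with a prescribed budget update

Rational thresholds $0<\theta_1<\dots<\theta_R$ divide the positive reduced budgets into *sectors* $0,\dots,R$. Sector $l$ is given by $\theta_l\le b_1/b_2<\theta_{l+1}$, where $\theta_0=0$ and $\theta_{R+1}=\infty$.

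**Lemma 7.** *Let $F_0,\dots,F_{R-1}$ be flexible and let $\delta>0$ be rational. There is a recurrent game, with weights in $[0,1]$, values $1/k$, and $\mathrm{St}^{\max}_i=1$, in which budget strategies behave as follows.*

1. *The next vine is determined by the sector at the milestone, and different sectors give different vines.*
2. *From $b$ in a sector $l<R$, the next milestone has reduced budget $F_l(b)$. The vine has average weight at most $1/k+\delta$ for every player.*
3. *From sector $R$, the next milestone is again in sector $R$. The vine has average weight at least $1-\delta$ for every player.*

*The game can be computed from the thresholds, the maps, and $\delta$.*

*Proof.* The tree consists of test vertices $a_1=v_0,a_2,\dots,a_R$ and of branches numbered $0,\dots,R$. At $a_l$, only Players 1 and 2 have positive stakes. Player 2 favors branch $l-1$. Player 1 favors $a_{l+1}$, or branch $R$ if $l=R$.

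Let Player 1 bid a small rational fraction $\xi$ at every test. If the play reaches $a_l$, he has won $l-1$ times. The initial ratio $\varrho=b_1/b_2$ has then become
$$\phi_l(\varrho)=\frac{t\varrho}{1+r(1-t)\varrho},\qquad t=(1-\xi)^{l-1},$$
which is strictly increasing in $\varrho$. Let Player 2 bid the fraction $\xi\phi_l(\theta_l)$ at $a_l$. This is at most $\alpha$ when $\xi$ is small. Player 1 then wins at $a_l$ exactly when $\varrho\ge\theta_l$. So sector $l$ leads to branch $l$.

On entering branch $l$, the reduced budget is $E_l(b)$, where $E_l$ is a rational affine map that tends to the identity as $\xi\to0$. By flexibility, we can fix $\xi$ so that $F_lE_l^{-1}\in\mathcal S$ for all $l<R$. Let branch $l$ consist of the chain that Lem. 5 gives for this map, followed by a long path of idle vertices. These contribute weight $1/k$, which gives item 2.

Branch $R$ starts with a long chain of vertices at which everyone has stake $1$ and favors the next vertex. The other successor of each is a leaf. This chain contributes weight $1$ per turn, and it ensures $\mathrm{St}_i^{\max}=1$. It is followed by a chain for $P_2(t)$, where $r(1-t)/t\ge\theta_R$, and then by a leaf. The map $P_2(t)$ sends every positive point to sector $R$. Making the first chain long enough gives item 3. Item 1 holds because the route through each branch is fixed.

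To compute the game, enumerate rationals $\xi$ and products of generators until the identities for $F_lE_l^{-1}$ hold. ∎

### 3.4 Two shrinking numbers simulate a counter machine

Fix a two-counter machine $M$. Choose an integer $J>1$ coprime to $6$ and a rational $\lambda\in(0,1)$, and put $\nu=\lambda^{6J}$. We require
$$1+2\nu^J\le\lambda^{-1/2}\le\tfrac54.\tag{4}$$
We can let $J\to\infty$ while choosing $\lambda$ so that $\nu\to\mu$. Then $\lambda\to1$. Condition (4) eventually holds, since $\lambda^{-1/2}\ge1+\ln(1/\nu)/(12J)$ whereas $\nu^J$ decays exponentially.

If the counters after $p$ steps are $(n_1,n_2)$, we encode them by
$$m_p=J^{p+1}2^{n_1}3^{n_2}.$$
Then $m_{p+1}=6Jm_p/d$, where $d$ depends on the operation performed:

| operation | increment $n_2$ | increment $n_1$ | none | decrement $n_1$ | decrement $n_2$ |
|---|---|---|---|---|---|
| $d$ | 2 | 3 | 6 | 12 | 18 |

The current state $q$ and the residue $m_p\bmod6$ determine the next state $q'$ and the divisor $d'$. We write $(q',d')=\mathrm{next}(q,\,m_p\bmod6)$.

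The *simulator* holds two positive numbers $x,y$ and a *mode* $(q,d,o,j)$, with $j\in\mathbb Z_6$. The bit $o$ says which of $x,y$ is the *clock* $C$. The other is the *target* $T$. A *round* proceeds as follows.

- If $T<C$, replace $(C,T)$ by $(\nu C,\ \nu\lambda^{-d}T)$ and increase $j$ by one.
- If $T>C$ and $q$ is not halting, let $(q',d')=\mathrm{next}(q,j)$. Replace $C$ by $\nu\lambda^{-d'-1}C$ and $T$ by $1+\nu T$. Enter the mode $(q',d',1-o,1)$, so that the two numbers exchange roles.
- If $T>C$ and $q$ is halting, stop.

A round of the last two kinds ends a *phase*. On input $n$, the simulator starts in mode $(q_0,6,0,1)$, where $q_0$ is the initial state. It starts with $C=1$ and $T=\lambda^{6(m_0-1)-1}$, where $m_0=J2^n$.

**Lemma 8.** *Phase $p=0,1,\dots$ lasts exactly $m_p$ rounds, and its state $q$ is the state of $M$ after $p$ steps. At the start of every round, $x,y\in(0,2]$, and the larger of the two is at least $\lambda^{-1/2}$ times the smaller.*

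*Proof.* Write $m=m_p$. We show by induction that, at the start of the $j$-th round of phase $p$, for $1\le j\le m$,
$$C=\kappa\,\nu^{j-1},\qquad T=\kappa'\,\nu^{j-1}\lambda^{d(m-j)-1},\qquad\kappa,\kappa'\in[1,\lambda^{-1/2}].\tag{5}$$
This holds initially.

If $j<m$, then $d(m-j)-1\ge1$, so $T/C\le\lambda^{1/2}$. The first rule applies, and it preserves (5).

If $j=m$, then $T/C\ge\lambda^{-1/2}$. The phase ends, and the mode holds the correct residue $m\bmod6$. Unless $q$ is halting, the new target is
$$\nu\lambda^{-d'-1}C=\kappa\lambda^{6Jm-d'-1}=\kappa\lambda^{d'(m_{p+1}-1)-1}.$$
The new clock is $1+\kappa'\nu^m\lambda^{-1}$. Since $m\ge J$ and $\lambda^{-3/2}\le2$, it lies between $1$ and $1+2\nu^J$. By (4), this establishes (5) for the next phase.

Finally, (5) gives $C,T\le\lambda^{-3/2}\le2$. ∎

### 3.5 Ultimate periodicity and payoffs are undecidable

**Theorem 9.** *Let $k\ge3$, let $\alpha_1,\dots,\alpha_k\in(0,\frac12]$ and $\delta>0$ be rational, and let $M$ be a two-counter machine. There are a recurrent $k$-player game $\mathcal G$, with weights in $[0,1]$ and all values $1/k$, and a computable sequence of rational initial budgets $B^{(n)}$, such that budget strategies behave as follows from $B^{(n)}$.*

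1. *If $M$ halts from $(n,0)$, the generated path is ultimately periodic and $\mathrm{MP}_i\ge1-\delta$ for all $i$.*
2. *Otherwise, the generated path is not ultimately periodic and $\mathrm{MP}_i\le1/k+\delta$ for all $i$.*

*The same conclusions hold for equal initial budgets and a computable sequence of such games $\mathcal G_n$.*

*Proof.* Take $Z,c,\mu$ from Lem. 6. Let $U$ be an open neighborhood of $Z$ whose rational maps all lie in $\mathcal S$. All these maps are flexible.

*Encoding.* Number the modes $1,\dots,K$, and note that $K$ does not depend on $J$. For a small rational $\eta>0$, encode mode $s$ with numbers $x,y$ by the reduced budget
$$b_1=c_1\big(1+\eta(6s+x)\big),\qquad b_2=c_2(1+\eta y).\tag{6}$$
We represent stopping as a move to an extra mode $K+1$, with numbers $(\nu x,\nu y)$.

*Sectors.* Let $R=2K+1$ and $\theta_l=\frac{c_1}{c_2}(1+3l\eta)$ for $1\le l\le R$. Require $1+3R\eta\le\lambda^{-1/2}$. For the point (6),
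$$b_1/b_2\ge\theta_l\iff6s-3l+x\ge(1+3l\eta)\,y.$$
By Lem. 8 and (4), this holds for $l=2s-1$ and fails for $l=2s+1$. For $l=2s$, it holds exactly when $x>y$. So a simulator configuration in mode $s\le K$ lies in sector $2s-1$ if $x<y$, and in sector $2s$ if $x>y$. Mode $K+1$ lies in sector $R$.

*Maps.* A sector $l\in\{1,\dots,2K\}$ thus determines both the mode and the rule to be applied. Through (6), this rule becomes a rational affine map $F_l$ of $\mathbb A$. In the coordinates $(b_1,b_2)$, its linear part is diagonal, with entries of the form $\nu\lambda^{-e}$ for $0\le e\le19$. Also $F_l(c)-c=O(\eta)$.

First choose $J$ and $\lambda$ so that (4) holds and these entries are close enough to $\mu$. Then choose $\eta$ small. This puts every $F_l$ in $U$ and makes all encoded points positive.

*The game.* Let $F_0=Z$, and let $\mathcal G$ be the game given by Lem. 7. Let $B^{(n)}$ encode the simulator's start on input $n$, with $b_3$ divided equally among Players $3,\dots,k$. Until the simulator stops, each vine of the generated play performs one of its rounds.

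If $M$ halts, the play reaches sector $R$ and repeats its vine forever. This gives item 1.

Otherwise the play never reaches sector $R$, so all payoffs are at most $1/k+\delta$. Each vine determines its sector, and hence the bit $o$. By Lem. 8, this bit changes infinitely often, at intervals $m_p\to\infty$. So the sequence of vines is not ultimately periodic, and neither is the path. This gives item 2.

*Equal budgets.* Let $\bar b$ be the reduced form of the equal budgets. Its ratio is $1\le c_1/c_2<\theta_1$, so it lies in sector $0$, which the simulation never uses. Let $b^{(n)}$ be the reduced form of $B^{(n)}$, and replace $F_0$ by
$$F_0^{(n)}(b)=Z^L(b)+b^{(n)}-Z^L(\bar b).$$
For large $L$ and small $\eta$, the vector $b^{(n)}-Z^L(\bar b)$ is small, uniformly in $n$. Then $F_0^{(n)}$ is the product of a rational map in $U$ with $Z^{L-1}$, so it is flexible. Lem. 7 computes a game $\mathcal G_n$ whose first vine takes $\bar b$ to $b^{(n)}$. The play then continues as above. ∎

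Taking a machine with an undecidable halting problem gives the following.

**Corollary 10.** *For every $k\ge3$, all rational $\alpha_i\in(0,\frac12]$, and every rational $\delta>0$, there is a fixed recurrent game with weights in $[0,1]$ for which no algorithm, given rational initial budgets, can do either of the following:*

- *decide whether the path generated by the budget strategies is ultimately periodic;*
- *estimate $\mathrm{MP}_1$ with additive error less than $\frac12(1-\frac1k)-\delta$.*

The error bound is essentially tight. In these games, $\mathrm{MP}_1$ always lies in $[1/k-\alpha_1,\,1]$. Answering with the midpoint of this interval errs by at most $\frac12(1-\frac1k+\alpha_1)$.

## 4 Discussion

Three memoryless agents, each designed in isolation, can together run an arbitrary program. Their worst-case values do not depend on the initial budgets, while their actual payoffs can be an uncomputable function of those budgets.

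We leave several questions open. Our reduction needs a two-dimensional space of budgets, so it says nothing about two budget strategies. For three block strategies in recurrent games, we prove aperiodicity but do not settle decidability. Thm. 9 uses rational parameters and exactly placed thresholds. Typical piecewise-affine contractions are asymptotically periodic [11], so it would be interesting to determine the cost of prediction after a random perturbation of the weights. Finally, in our games the winner of one auction determines which auctions follow. We do not know whether undecidability persists when the same items are auctioned in a fixed cyclic order.

## Appendix A: Worst-case guarantees with $k$ players

Fix a player and drop his index. Write $S=\mathrm{St}^{\max}$ and $\rho=k/(k-1)$, and let $B_n$ be his budget at turn $n$. Define his *gain* by
$$g_n=w(v_n)-\mathrm{val}+\mathrm{Pot}(v_{n+1})-\mathrm{Pot}(v_n).$$
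The lower limit of the average gain is $\mathrm{MP}-\mathrm{val}$.

Let $s=\mathrm{St}(v_n)$. By (1), we have $-s/k\le g_n\le s/\rho$. The two bounds are attained by moves to $v_n^-$ and $v_n^+$, respectively. If $S=0$, every path has payoff $\mathrm{val}$, so assume $S>0$.

Suppose that he bids $\gamma_ns$ for $v_n^+$. If he wins, he pays $\gamma_ns$. If he loses, he receives at least $\gamma_ns/(k-1)$. In both cases,
$$B_{n+1}-B_n\ge-\rho\gamma_ng_n.\tag{7}$$

**The budget strategy.** Here $\gamma_n=\alpha B_n/S$, where $\alpha$ is his parameter. Put $x_n=\rho\alpha g_n/S$, so that $|x_n|\le\alpha\le\frac12$. By (7),
$$\ln(B_{n+1}/B_n)\ge\ln(1-x_n)\ge-x_n-\alpha^2.$$
Summing and using $B_n\le1$ gives $\mathrm{MP}\ge\mathrm{val}-\alpha S$. This proves the first half of Lem. 1.

**The opponents.** Let $C_n=1-B_n$ and $\gamma_n=aC_n/S$, where $0<a\le1/(2(k-1)^2)$. All opponents name $v_n^-$. The richest of them bids $(k-1)\gamma_ns$, which he can afford, and the rest bid $0$.

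If an opponent wins, $C_n$ drops by $\gamma_ns$. Otherwise it grows by at least $(k-1)\gamma_ns$. In both cases, $C_{n+1}-C_n\ge k\gamma_ng_n$. The same logarithmic estimate gives $\mathrm{MP}\le\mathrm{val}+kaS$, which proves the second half of Lem. 1.

**The block strategy.** Let $h_n$ be the virtual energy at turn $n$ plus $\mathrm{Pot}(v_n)$. Then $h_{n+1}-h_n=g_n+\varepsilon$. Put
$$\Phi_n=\frac{\rho N}{\ln z}\,z^{-h_n/N}.$$
The parameters are *admissible* if the following hold:

- $(z^3-1)S\le\varepsilon$ and $N\ge S+\varepsilon$.
- $N$ is at least $\max|\mathrm{Pot}|$ plus the largest possible distance between the virtual energy and its latest reading.
- The initial energy is large enough that $\Phi_0\le B_0$.

By the mean value theorem, $\Phi_{n+1}-\Phi_n=-\rho\gamma'(g_n+\varepsilon)$, where $\gamma'=z^{-h/N}$ for some $h$ between $h_n$ and $h_{n+1}$. The conditions on $N$ give $z^{-3}\le\gamma_n/\gamma'\le z^3$. So by (7),
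$$(B_{n+1}-\Phi_{n+1})-(B_n-\Phi_n)\ge\rho\gamma'\big(\varepsilon-(z^3-1)S\big)\ge0.$$
Thus $B_n\ge\Phi_n>0$ throughout. Applied to the outcome in which he wins, this inequality also shows that each bid is affordable. Finally, $\Phi_n\le1$ bounds $h_n$ from below, so $\mathrm{MP}\ge\mathrm{val}-\varepsilon$. ∎
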